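\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Abar}{\overline{\mathcal{A}}}
\newcommand{\Bbar}{\overline{\mathcal{B}}}
\newcommand{\Cbar}{\overline{\mathcal{C}}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fc}{\mathfrak{c}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Gaussian Schr\"odinger bridges for non-equilibrium diffusions:\\
from variation of constants to the closed form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
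The Schr\"odinger bridge between two Gaussian measures can be written down exactly when the reference is a multivariate Ornstein--Uhlenbeck process. Zhang and Stumpf showed that it is a Gauss--Markov process and gave its mean, two-time covariance and stochastic differential equation. We give a short, self-contained proof of this theorem. Inserting one positive definite matrix into the variation-of-constants formula for the reference produces a family of processes that contains both the reference and the bridge. A single covariance identity for this family then gives the marginals, optimality on path space and the drift. The closed form of Gaussian entropic optimal transport is obtained along the way and is not assumed. The proof allows an arbitrary drift matrix, degenerate noise and time-dependent coefficients.
\end{abstract}

\section{Introduction}

Suppose that a population of particles is observed at times $0$ and $T$ only, and that a prior model for the motion of one particle is available. The Schr\"odinger bridge problem (SBP) asks for the evolution that agrees with both observations and is closest to the prior in relative entropy. A basic prior for systems out of equilibrium is the multivariate Ornstein--Uhlenbeck (mvOU) process
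\begin{equation}
  \diff X_t = A(X_t-m)\,\diff t+\sigma\,\diff W_t, \label{eq:ref}
\end{equation}
where $W$ is a standard Brownian motion and $A\in\R^{d\times d}$ need not be symmetric.

The main theorem of Zhang and Stumpf \cite[Theorem 3]{ZS} solves this problem for Gaussian observations. Their derivation reduces the problem to a static one, imports the solution of Gaussian entropic optimal transport, mixes pinned mvOU processes over that solution, and extracts the drift from a short-time expansion of the generator. The Markov property comes from the general theory of the SBP.

We argue in the opposite direction, starting from a process whose SDE and Markov property are evident. The centred solution of \eqref{eq:ref} has the form
\[
  F_t\Big(\xi+\int_0^t F_s^{-1}\sigma\,\diff W_s\Big),\qquad F_t=\fA_t+\fB_t,
\]
where $\fA_t,\fB_t$ are the interpolation weights that appear in the theorem. We show that the centred Schr\"odinger bridge is the same expression with
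\[
  F_t=\fA_t+\fB_tK
\]
for a constant positive definite matrix $K$. Since the reference is the case $K=I$, one covariance computation serves for both processes and lets us compare their laws directly. Section~\ref{sec:main} contains the statements and Appendix~\ref{sec:proofs} the complete proofs.

\section{Background and related work}

\subsection{Schr\"odinger bridges}\label{sec:background}

Let $\QQ$ be the law of \eqref{eq:ref} on $C([0,T],\R^d)$, and let $\rho_0=\Nc(a,\mathcal A)$ and $\rho_T=\Nc(b,\mathcal B)$. The Gaussian Schr\"odinger bridge (GSB) is the solution of
\begin{equation}
  \min_{\PP\,:\,\PP_0=\rho_0,\ \PP_T=\rho_T}\KL(\PP|\QQ). \tag{SBP}\label{eq:SBP}
\end{equation}
Every path measure with these two marginals is \emph{admissible}; it need not be Gaussian or Markov. By the chain rule, the initial law of the reference contributes only the constant $\KL(\rho_0|\QQ_0)$, which must be finite for the problem to be meaningful. We therefore take $\QQ_0=\rho_0$.

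We keep the notation of \cite{ZS}. Let
\[
  \Phi_t=\int_0^t e^{(t-s)A}\sigma\sigma^\top e^{(t-s)A^\top}\diff s,\qquad
  \Sigma_T=\Phi_T,\qquad
  \Gamma_t=\Phi_te^{(T-t)A^\top}\Phi_T^{-1}.
\]
Throughout, $\Sigma_T$, $\mathcal A$ and $\mathcal B$ are positive definite. These conditions are implicit in \cite{ZS}: the formulae there invert the first two, and a singular $\mathcal B$ makes every admissible cost infinite. The matrix $\sigma$ may be singular. The transformed marginal parameters are
\begin{align*}
  \bar a&=\Sigma_T^{-1/2}\big(e^{TA}(a-m)+m\big), &
  \Abar&=\Sigma_T^{-1/2}e^{TA}\mathcal A\,e^{TA^\top}\Sigma_T^{-1/2},\\
  \bar b&=\Sigma_T^{-1/2}b, &
  \Bbar&=\Sigma_T^{-1/2}\mathcal B\,\Sigma_T^{-1/2}.
\end{align*}
Finally, for $s\le t$, set
\begin{gather}
  \fA_t=\big(e^{-(T-t)A}-\Gamma_t\big)\Sigma_T^{1/2},\qquad
  \fB_t=\Gamma_t\Sigma_T^{1/2},\qquad
  \fc_t=\big(I-e^{-(T-t)A}\big)m,\notag\\
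  \Omega_{st}=\Phi_se^{(t-s)A^\top}-\Phi_se^{(T-s)A^\top}\Phi_T^{-1}e^{(T-t)A}\Phi_t.\label{eq:Omega}
\end{gather}
In \cite{ZS}, $\Omega_{st}$ arises as the covariance of the pinned reference. Here \eqref{eq:Omega} is just a definition, and that interpretation is recovered in Appendix~\ref{sec:proof_family}.

\subsection{Related work}

The static Gaussian problem is solved in \cite{Janati,Mallasto}, among other places, and for general linear Gaussian kernels in \cite{ADM}, where the optimal plan is itself written as a linear Gaussian kernel. Bunne, Hsieh, Cuturi and Krause \cite{Bunne} pass from the static solution to the dynamic one for references with scalar coefficients, using mixtures of pinned processes and generators. This is the route extended in \cite{ZS}; see also the exposition \cite{Tang}. For scalar coefficients, Huang \cite{Huang} replaces the generator computation by a general formula for the drift, which still takes the static solution as input.

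The closest earlier work is that of Chen, Georgiou and Pavon \cite{CGP1}, with non-zero means treated in \cite{CGP2}. They obtain the bridge of a general controllable linear system in feedback form, by solving two Lyapunov equations coupled through their boundary values. They then prove entropic optimality by comparing pinned processes and checking a first-order condition for the endpoint law. Our normalisation \eqref{eq:LR} and the quadratic equation \eqref{eq:K} already appear, in equivalent form, in their solution of the coupled equations.

Other ingredients also have precedents. That the closed-loop transition matrix is affine in a Gramian is known in covariance steering \cite[Lemma 3]{LT}. The boundary case $K=0$, $\xi=0$ of our formula \eqref{eq:Y} is the integral representation of pinned linear processes due to Barczy and Kern \cite{BK}. For scalar Brownian motion started at zero, its random part has the law of $(1+\kappa t)W_{t/(1+\kappa t)}$, a transformation studied by Alili and Patie \cite{AP}. The optimality of a density of product form is a classical argument of Csisz\'ar \cite{Csiszar}; see also \cite{Leonard}. Our contribution is the proof that reduces the whole theorem to the identity \eqref{eq:cov}. It does not invoke any of the results above.

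\section{Schr\"odinger bridges by variation of constants}\label{sec:main}

\subsection{A family of processes containing the reference}

Write $L^{-\top}=(L^{-1})^\top$ and define
\begin{equation}
  L_t=e^{-(T-t)A}\Sigma_T^{1/2},\qquad
  R_t=\int_0^tL_s^{-1}\sigma\sigma^\top L_s^{-\top}\diff s. \label{eq:LR}
\end{equation}
The normalised endpoints of a path $\omega$ are
\[
  U=L_0^{-1}(\omega_0-\fc_0)=\Sigma_T^{-1/2}\big(e^{TA}(\omega_0-m)+m\big),\qquad
  V=L_T^{-1}\omega_T=\Sigma_T^{-1/2}\omega_T.
\]
A path measure is thus admissible exactly when $U\sim\Nc(\bar a,\Abar)$ and $V\sim\Nc(\bar b,\Bbar)$.

\begin{lem}\label{lem:F}
Let $K$ be symmetric positive definite and let $F_t=\fA_t+\fB_tK$. For every $t\in[0,T]$, the matrix $F_t$ is invertible and
\[
  \int_0^tF_s^{-1}\sigma\sigma^\top F_s^{-\top}\diff s=F_t^{-1}\fB_t.
\]
\end{lem}

Take such a $K$, a vector $\beta\in\R^d$, and $\xi\sim\Nc(0,\Abar)$ independent of $W$. Let $\PP^{K,\beta}$ be the law of the continuous Gaussian process
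\begin{equation}
  Y_t=\fA_t\bar a+\fB_t\beta+\fc_t+F_t\Big(\xi+\int_0^tF_s^{-1}\sigma\,\diff W_s\Big),\qquad 0\le t\le T. \label{eq:Y}
\end{equation}

\begin{prop}[Covariance and density]\label{prop:family}
Set
\[
  J_t=\begin{bmatrix}\fA_t&\fB_t\end{bmatrix},\qquad
  G=\begin{bmatrix}\Abar&\Abar K\\ K\Abar&K\Abar K+K\end{bmatrix}.
\]
Then, for $s\le t$,
\begin{equation}
  \Cov(Y_s,Y_t)=(F_s\Abar+\fB_s)F_t^\top=\Omega_{st}+J_sGJ_t^\top. \label{eq:cov}
\end{equation}
Under $\PP^{K,\beta}$, the pair $(U,V)$ has mean $(\bar a,\beta)$ and covariance $G$. Moreover, there are polynomials $\varphi,\psi$ of degree at most two such that
\begin{equation}
  \frac{\diff\PP^{K,\beta}}{\diff\QQ}=e^{\varphi(U)+\psi(V)}. \label{eq:density}
\end{equation}
\end{prop}

The first expression in \eqref{eq:cov} will give the drift. The second shows that $K$ affects only the law of the endpoints, which is the source of \eqref{eq:density}.

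\subsection{The Gaussian Schr\"odinger bridge}

It remains to choose the member of the family with the right terminal marginal. This means taking $\beta=\bar b$ and solving
\begin{equation}
  K\Abar K+K=\Bbar, \label{eq:K}
\end{equation}
which is done by completing the square.

\begin{thm}[Closed form of the mvOU-GSB; Theorem 3 of \cite{ZS}]\label{thm:main}
The cross-covariance of the entropic optimal transport plan between $\Nc(\bar a,\Abar)$ and $\Nc(\bar b,\Bbar)$, for the cost $\frac12|u-v|^2$ and unit regularisation, is
\[
  \Cbar=\Abar^{1/2}\Big(\Abar^{1/2}\,\Bbar\,\Abar^{1/2}+\tfrac14I\Big)^{1/2}\Abar^{-1/2}-\tfrac12I.
\]
Problem \eqref{eq:SBP} has a unique solution, namely the law of \eqref{eq:Y} with $K=\Abar^{-1}\Cbar$ and $\beta=\bar b$. It is a Gaussian Markov process whose mean and covariance are, for $0\le s\le t\le T$,
\begin{align}
  \nu_t&=\fA_t\bar a+\fB_t\bar b+\fc_t, \label{eq:mean}\\
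  \Xi_{st}&=\Omega_{st}+\fA_s\Abar\fA_t^\top+\fA_s\Cbar\fB_t^\top+\fB_s\Cbar^\top\fA_t^\top+\fB_s\Bbar\fB_t^\top. \label{eq:Xi}
\end{align}
The matrix $\Xi_t=\Xi_{tt}$ is positive definite, and the process solves
\begin{equation}
  \diff Y_t=\big(\dot\nu_t+S_t^\top\Xi_t^{-1}(Y_t-\nu_t)\big)\diff t+\sigma\,\diff W_t,\qquad Y_0\sim\Nc(a,\mathcal A), \label{eq:SDE}
\end{equation}
where
\[
  S_t=\partial_{t'}\Omega_{tt'}\big|_{t'=t}+\fA_t\Abar\dot{\fA}_t^\top+\fA_t\Cbar\dot{\fB}_t^\top+\fB_t\Cbar^\top\dot{\fA}_t^\top+\fB_t\Bbar\dot{\fB}_t^\top.
\]
\end{thm}

As in \cite{ZS}, $\partial_{t'}\Omega_{tt'}$ means the derivative of the expression \eqref{eq:Omega} in its second argument, so it is taken from the side $t'\ge t$.

\section{Results}

We record two quick consequences of the proof, which identifies the drift matrix $S_t^\top\Xi_t^{-1}$ as $\dot F_tF_t^{-1}$, where $F_t=L_tM_t$ and $M_t=I+R_t(K-I)$.

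\paragraph{Asymmetry of the drift}
Since $\dot L_t=AL_t$ and $L_t\dot R_t=\sigma\sigma^\top L_t^{-\top}$,
\[
  S_t^\top\Xi_t^{-1}=A+\sigma\sigma^\top H_t,\qquad H_t=L_t^{-\top}(K-I)M_t^{-1}L_t^{-1}.
\]
The matrix $H_t$ is symmetric because $M_t^\top(K-I)=(K-I)M_t$. This is the feedback form found in \cite{CGP1}. For isotropic noise it shows that the drift matrix of the bridge has the same antisymmetric part as $A$ at all times, which accounts for the asymmetry seen numerically in \cite{ZS}.

\paragraph{Brownian reference}
For $A=0$, $\sigma=\varepsilon I$ with $\varepsilon>0$, and $T=1$, we have $L_t=\varepsilon I$ and $R_t=tI$. The drift matrix is $(K-I)\big((1-t)I+tK\big)^{-1}$. Its symmetry, noted in \cite{Bunne}, is visible from this formula.

\section{Discussion}

Table~\ref{tab:compare} compares the proof with the two earlier routes that allow a general drift matrix. Ours needs no separate static optimisation, no construction of pinned processes, no generator expansion and no coupled boundary value problem. It also uses neither Girsanov's theorem nor existence theory for the SBP.

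\begin{table}[h]
\centering\small
\begin{tabular}{lp{3.6cm}p{3.9cm}p{3.2cm}}
\toprule
Step & Mixture route \cite{Bunne,ZS} & Control route \cite{CGP1,CGP2} & This paper\\
\midrule
Endpoint law & Imported static solution & First-order condition, checked through matrix ODEs & Read from \eqref{eq:cov}; two cross terms cancel\\
Path law & Disintegration and pinned statistics & Comparison of two pinned SDEs & Read from \eqref{eq:cov}\\
Markov, SDE & General theory and generator expansion & Coupled Lyapunov equations & Product rule in \eqref{eq:Y}\\
\bottomrule
\end{tabular}
\caption{How the parts of the solution are obtained.}\label{tab:compare}
\end{table}

\paragraph{Limitations}
The argument relies on linear dynamics and Gaussian marginals, since it deduces independence from a covariance computation. It does not address the score and flow matching method that \cite{ZS} proposes for general marginals.

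\begin{thebibliography}{99}\small
\bibitem{ADM} O.~D. Akyildiz, P.~Del Moral and J.~M\'iguez. Gaussian entropic optimal transport: Schr\"odinger bridges and the Sinkhorn algorithm. arXiv:2412.18432.
\bibitem{AP} L.~Alili and P.~Patie. Boundary crossing identities for diffusions having the time inversion property. \emph{J. Theoret. Probab.} 23:65--84, 2010.
\bibitem{BK} M.~Barczy and P.~Kern. Representations of multidimensional linear process bridges. arXiv:1011.0067.
\bibitem{Bunne} C.~Bunne, Y.-P. Hsieh, M.~Cuturi and A.~Krause. The Schr\"odinger bridge between Gaussian measures has a closed form. \emph{AISTATS}, 2023. arXiv:2202.05722.
\bibitem{CGP1} Y.~Chen, T.~T. Georgiou and M.~Pavon. Optimal steering of a linear stochastic system to a final probability distribution, Part I. \emph{IEEE Trans. Automat. Control} 61, 2016. arXiv:1408.2222.
\bibitem{CGP2} Y.~Chen, T.~T. Georgiou and M.~Pavon. Optimal transport over a linear dynamical system. \emph{IEEE Trans. Automat. Control} 62, 2017. arXiv:1502.01265.
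\bibitem{Csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3:146--158, 1975.
\bibitem{Huang} H.~Huang. A closed-form framework for Schr\"odinger bridges between arbitrary densities. arXiv:2511.07786.
\bibitem{Janati} H.~Janati, B.~Muzellec, G.~Peyr\'e and M.~Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. \emph{NeurIPS}, 2020. arXiv:2006.02572.
\bibitem{Leonard} C.~L\'eonard. A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete Contin. Dyn. Syst.} 34:1533--1574, 2014.
\bibitem{LT} F.~Liu and P.~Tsiotras. Optimal covariance steering for continuous-time linear stochastic systems with additive noise. arXiv:2206.11201.
\bibitem{Mallasto} A.~Mallasto, A.~Gerolin and H.~Q. Minh. Entropy-regularized 2-Wasserstein distance between Gaussian measures. arXiv:2006.03416.
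\bibitem{Tang} S.~Tang. Foundations of Schr\"odinger bridges for generative modeling. arXiv:2603.18992.
\bibitem{ZS} S.~Y. Zhang and M.~P.~H. Stumpf. Learning non-equilibrium diffusions with Schr\"odinger bridges: from exactly solvable to simulation-free. \emph{NeurIPS}, 2025. arXiv:2505.16644.
\end{thebibliography}

\appendix

\section{Theoretical results}\label{sec:proofs}

Besides linear algebra, we use the following textbook facts.
\begin{itemize}
\item For continuous deterministic $g$, the integral $\int_0^tg_s\,\diff W_s$ is a continuous centred Gaussian process with independent increments and variance $\int_0^tg_sg_s^\top\diff s$. The ordinary product rule applies when it is multiplied by a deterministic $C^1$ matrix.
\item The law of a continuous Gaussian process is determined by its mean and covariance, and uncorrelated jointly Gaussian families are independent.
\item The relative entropy of two probability measures is non-negative, and vanishes only if they are equal.
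\end{itemize}

\subsection{Matrix calculations (Lemma~\ref{lem:F})}

Since $L_tL_s^{-1}=e^{(t-s)A}$, we have $\Phi_t=L_tR_tL_t^\top$, and so $0=R_0\preceq R_t\preceq R_T=I$. The definitions of Section~\ref{sec:background} become
\begin{equation}
  \fB_t=\Phi_tL_t^{-\top}=L_tR_t,\qquad
  \fA_t=L_t(I-R_t),\qquad
  \Omega_{st}=\fB_sL_t^\top-\fB_s\fB_t^\top=\fB_s\fA_t^\top. \label{eq:dict}
\end{equation}
In particular $\fB_0=\fA_T=0$.

\begin{proof}[Proof of Lemma~\ref{lem:F}]
We omit the time index. By \eqref{eq:dict}, $F=LM$ with $M=I+R(K-I)$, and
\begin{equation}
  MR=RM^\top=(R-R^2)+RKR. \label{eq:MR}
\end{equation}
Suppose that $M^\top x=0$. Then $x^\top(R-R^2)x+(Rx)^\top K(Rx)=0$. As $R-R^2\succeq0$ and $K\succ0$, this forces $Rx=0$, and hence $x=M^\top x=0$. So $M$ and $F$ are invertible.

By \eqref{eq:MR}, $F^{-1}\fB=M^{-1}R=RM^{-\top}$. This matrix vanishes at time $0$, and its derivative is
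\[
  M^{-1}\dot R-M^{-1}\dot R(K-I)M^{-1}R
  =M^{-1}\dot R\,\big(M^\top-(K-I)R\big)M^{-\top}
  =M^{-1}\dot RM^{-\top}.
\]
By \eqref{eq:LR}, the last expression equals $F^{-1}\sigma\sigma^\top F^{-\top}$.
\end{proof}

\subsection{Covariance and density (Proposition~\ref{prop:family})}\label{sec:proof_family}

\paragraph{Covariance}
By \eqref{eq:Y} and Lemma~\ref{lem:F}, for $s\le t$,
\[
  \Cov(Y_s,Y_t)=F_s\big(\Abar+F_s^{-1}\fB_s\big)F_t^\top
  =\fB_s\fA_t^\top+\big(F_s\Abar F_t^\top+\fB_sK\fB_t^\top\big).
\]
The first term on the right is $\Omega_{st}$ by \eqref{eq:dict}. Substituting $F=\fA+\fB K$ turns the bracket into $J_sGJ_t^\top$. This proves \eqref{eq:cov}.

\paragraph{Endpoints}
Let $Z=(U,V)\in\R^{2d}$ be the normalised endpoints of $Y$. We have $J_0=[\,L_0\ \ 0\,]$, $J_T=[\,0\ \ L_T\,]$ and $\fc_T=0$, so $\E Z=(\bar a,\beta)$. Since $\Omega_{0t}=\Omega_{tT}=0$, identity \eqref{eq:cov} gives $\Cov(Y_t,Y_r)=J_tGJ_r^\top$ for $r\in\{0,T\}$, that is, $\Cov(Y_t,Z)=J_tG$. Taking $t\in\{0,T\}$ gives $\Cov(Z,Z)=G$. Equivalently, the law $\pi^{K,\beta}$ of $Z$ is described by
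\begin{equation}
  U\sim\Nc(\bar a,\Abar),\qquad V\,|\,U\sim\Nc\big(\beta+K(U-\bar a),\,K\big). \label{eq:kernel}
\end{equation}
It also follows that the residual
\[
  Y^\circ_t=Y_t-J_tZ-\fc_t
\]
is centred, is uncorrelated with $Z$, and has covariance $\Cov(Y_s,Y_t)-J_sGJ_t^\top=\Omega_{st}$ for $s\le t$. Everything is jointly Gaussian. Hence $Y^\circ$ is independent of $Z$, and its law does not depend on $(K,\beta)$.

\paragraph{Density}
For $(K,\beta)=(I,\bar a)$ we have $F=L$, and \eqref{eq:Y} reads
\[
  Y_t=\fc_t+L_t\Big(\bar a+\xi+\int_0^tL_s^{-1}\sigma\,\diff W_s\Big).
\]
Because $\dot L_t=AL_t$ and $\dot{\fc}_t=A(\fc_t-m)$, this is the solution of \eqref{eq:ref} started from $\rho_0$. Thus $\QQ=\PP^{I,\bar a}$.

Under both $\PP^{K,\beta}$ and $\QQ$, the path is therefore $J_tZ+\fc_t+Y_t^\circ$, where $Y^\circ$ is independent of $Z$ and has the same law in the two cases. Only the law of $Z$ differs, so
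\[
  \frac{\diff\PP^{K,\beta}}{\diff\QQ}=\frac{\diff\pi^{K,\beta}}{\diff\pi^{I,\bar a}}(U,V).
\]
By \eqref{eq:kernel}, the logarithm of this ratio at $(u,v)$ is
\begin{equation}
  \tfrac12|v-u|^2-\tfrac12\big|K^{-1/2}(v-\beta)-K^{1/2}(u-\bar a)\big|^2-\tfrac12\log\det K. \label{eq:logratio}
\end{equation}
The only terms that involve both variables are $-u^\top v$ from the first summand and $+u^\top v$ from the second. They cancel, which proves \eqref{eq:density}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Marginals and covariance}
Let $D=(\Abar^{1/2}\,\Bbar\,\Abar^{1/2}+\frac14I)^{1/2}$, so that $D\succ\frac12I$. Then
\[
  K=\Abar^{-1}\Cbar=\Abar^{-1/2}\big(D-\tfrac12I\big)\Abar^{-1/2}
\]
is symmetric positive definite. It solves \eqref{eq:K}, since
\[
  \Abar^{1/2}(K\Abar K+K)\Abar^{1/2}
  =\big(D-\tfrac12I\big)^2+\big(D-\tfrac12I\big)
  =D^2-\tfrac14I=\Abar^{1/2}\,\Bbar\,\Abar^{1/2}.
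\]
The blocks of $G$ are therefore $\Abar,\Cbar,\Cbar^\top,\Bbar$. By Proposition~\ref{prop:family}, the Gaussian law $\PP^\star=\PP^{K,\bar b}$ is admissible and has covariance \eqref{eq:Xi}. Its mean is \eqref{eq:mean} by \eqref{eq:Y}.

\paragraph{Optimality}
By \eqref{eq:density}, $\PP^\star$ and $\QQ$ are equivalent, and $\log(\diff\PP^\star/\diff\QQ)=\varphi(U)+\psi(V)$. This function is integrable under every admissible $\PP$, and its expectation depends only on the two marginals. Hence
\[
  \KL(\PP|\QQ)=\KL(\PP|\PP^\star)+\E_{\PP}\big[\varphi(U)+\psi(V)\big]
  =\KL(\PP|\PP^\star)+\KL(\PP^\star|\QQ),
\]
where all three expressions are infinite if $\PP\not\ll\QQ$. As $\KL(\PP^\star|\QQ)$ is finite, $\PP^\star$ is the unique minimiser.

The same argument on $\R^{2d}$ identifies the static plan. Let $\mu=\Nc(\bar a,\Abar)\otimes\Nc(\bar b,\Bbar)$. By \eqref{eq:kernel} and the cancellation in \eqref{eq:logratio}, $\log(\diff\pi^{K,\bar b}/\diff\mu)+\frac12|u-v|^2$ is a polynomial in $u$ plus a polynomial in $v$. For couplings $\pi$ of the two Gaussians, it follows that
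\[
  \tfrac12\int|u-v|^2\,\diff\pi+\KL(\pi|\mu)=\KL(\pi|\pi^{K,\bar b})+\text{const}.
\]
So the entropic plan is $\pi^{K,\bar b}$, whose cross-covariance is $\Abar K=\Cbar$.

\paragraph{Markov property and SDE}
In \eqref{eq:Y}, $Y_t$ is an invertible affine function of $\xi+\int_0^tF_s^{-1}\sigma\,\diff W_s$, a process whose increments are independent of its past. So $Y$ is Markov, and $\Xi_t\succeq F_t\Abar F_t^\top\succ0$. The product rule gives
\[
  \diff Y_t=\big(\dot\nu_t+\dot F_tF_t^{-1}(Y_t-\nu_t)\big)\diff t+\sigma\,\diff W_t.
\]
By its definition, $S_t$ is the derivative of \eqref{eq:Xi} in the second time argument, evaluated on the diagonal. The first expression in \eqref{eq:cov} therefore gives
\[
  S_t=(F_t\Abar+\fB_t)\dot F_t^\top=\Xi_tF_t^{-\top}\dot F_t^\top.
\]
Thus $S_t^\top\Xi_t^{-1}=\dot F_tF_t^{-1}$, which proves \eqref{eq:SDE}. \qed

\paragraph{Remark on time-dependent coefficients}
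Let $A_t,m_t,\sigma_t$ be continuous, with state transition matrix $\Psi(t,s)$ for $A_t$. Replace $e^{(t-s)A}$ by $\Psi(t,s)$ throughout, and set
\[
  \fc_t=\int_t^T\Psi(t,s)A_sm_s\,\diff s,\qquad \bar a=L_0^{-1}(a-\fc_0).
\]
Then $\dot L_t=A_tL_t$, $\dot{\fc}_t=A_t(\fc_t-m_t)$ and $\fc_T=0$, and \eqref{eq:dict} still holds. With $U=L_0^{-1}(\omega_0-\fc_0)$ as before, the proofs apply unchanged whenever $\Sigma_T\succ0$. This covers the extension indicated in the appendix of \cite{ZS}.

\end{document}
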